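\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathrm W}
\newcommand{\WL}{\mathrm W_{\Lambda}}
\newcommand{\GH}{\mathrm{GH}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Per}{Per}
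\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\width}{width}

\title{The exact Gromov--Wasserstein error of neighborhood graphs\\ on submanifolds of Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamm, Moosm\"uller, Schmitzer and Thorpe showed that a closed $m$-dimensional submanifold of Wasserstein space is the $\infty$-Gromov--Wasserstein limit of neighborhood graphs on $N$ random samples. Their error bound is at best of order $(\log N/N)^{1/(2m)}$. We determine the true error under the same hypotheses. Let $r_N=(\log N/(\omega_mp_{\min}N))^{1/m}$, where $p_{\min}$ is the minimum of the sampling density and $\omega_m$ is the volume of the unit ball. For $m\geq3$ the smallest error over all connection radii is almost surely $(2+o(1))r_N$, and it is attained in an explicit range of radii with optimal exponents. For $m=2$ its order is $(\log N)^{3/4}N^{-1/2}$. The smallest Gromov--Hausdorff error is $(1+o(1))r_N$ for every $m\geq2$. The main step is a lower bound that holds for all correspondences at once. It also shows that the Gromov--Hausdorff and Hausdorff distances between a closed Riemannian manifold and a random sample are asymptotically equal.
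\end{abstract}

\section{Introduction}

\subsection{Motivation}

\paragraph{Manifold learning with measures as data}
Hamm, Moosm\"uller, Schmitzer and Thorpe \cite{HMST} model a data set of probability measures by an $m$-dimensional submanifold $\Lambda$ of the space of measures with the Wasserstein-2 distance $\W$. The aim is to recover the length metric $\WL$ of $\Lambda$ from $N$ independent samples. Two samples are joined when their Wasserstein distance is at most $\eps$, and this distance is the length of the edge. With $r_N\asymp(\log N/N)^{1/m}$ and $r_N\ll\eps\ll1$, the main result of \cite[Section 3]{HMST} bounds the $\infty$-Gromov--Wasserstein distance between this graph and $\Lambda$ by
\begin{equation}\label{eq:old}
C\,(r_N/\eps+\eps),
\end{equation}
with an additional term $C(\log N)^{3/4}N^{-1/2}$ if $m=2$. The best choice of $\eps$ gives $r_N^{1/2}$. No lower bound is given there.

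\paragraph{Shortest paths in neighborhood graphs}
For submanifolds of Euclidean space, the analysis of Isomap in \cite{BSLT} bounds the relative error of graph distances by $C(r_N/\eps+\eps^2)$, which leads to the rate $r_N^{2/3}$; see also \cite{AB}. The first term can be squared on manifolds that are isometric to a convex domain \cite{AJP}. Reconstructing the surface instead of using a graph gives the rate $r_N^2$ for distances between samples \cite{AC}. Gromov--Hausdorff convergence of rescaled hop distances is now known down to the percolation threshold \cite{DGM}. Upper bounds for Gromov-type distances also involve the covering radius of the sample \cite{Janson,Penrose} and its $\infty$-transport distance to the sampling measure \cite{LS,SY,GGHS}.

\paragraph{Lower bounds for Gromov-type distances}
These quantities do not determine the error of the graph. A Gromov-type distance is an infimum over all correspondences, and a correspondence may do better than matching nearby points. For a sufficiently dense subset of a closed manifold, Adams, Frick, Majhi and McBride \cite{AFMM} prove by topological arguments that the Gromov--Hausdorff distance is at least half the Hausdorff distance. With Jung's theorem they improve the factor, reaching $\sqrt{(m+1)/(2m)}$ in nonpositive curvature. A version for Euclidean submanifolds is given in \cite{BO}. For $m\geq2$ these bounds stay a constant factor below the Hausdorff distance. They also concern the restricted metric, whereas a graph metric is random and has a bias that might compensate for the sampling error. For finite exponents, rates for empirical Gromov--Wasserstein costs are studied in \cite{ZGMS,LOW}; these do not cover the exponent $\infty$.

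\subsection{Outline and contribution}

We replace \eqref{eq:old} by an asymptotic equality. Let $p$ be the sampling density with respect to the volume of $(\Lambda,\WL)$, and set
\begin{equation}\label{eq:r}
r=r_N=\Big(\frac{\log N}{\omega_m\,p_{\min}\,N}\Big)^{1/m},\qquad q_N=\frac{(\log N)^{3/4}}{N^{1/2}}.
\end{equation}
Theorem \ref{thm:main} states that for $m\geq3$, almost surely,
\[
\inf_{\eps>0}d_{\GW}(\text{graph},\Lambda)=(2+o(1))\,r_N .
\]
It also gives the exact Gromov--Hausdorff error for all $m\geq2$, and the order $q_N$ of the Gromov--Wasserstein error for $m=2$. We do not determine a constant in this last case. The statements hold for every manifold and every density allowed in the graph theorem of \cite{HMST}, and the radius may depend on the sample.

Section \ref{sec:geometry} shows that pieces of $\Lambda$ of size $\rho$ are Euclidean up to $O(\rho^4)$ in squared distances. Section \ref{sec:graph} states the theorem and derives the upper bounds, using a matching estimate from Appendix \ref{app}. These parts refine familiar arguments and are auxiliary.

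The main contribution is the lower bound in Section \ref{sec:lower}. Its idea is as follows. Suppose a correspondence has distortion $2\alpha r$ with $\alpha<1$. At many test sites it then forces a sample point to lie in a convex set whose mean width is about $2\alpha r$ or less. By Urysohn's inequality such a set has at most about the volume of a ball of radius $\alpha r$, so it is very unlikely that all these sets are occupied. The sets depend on the correspondence and on the graph. We show, however, that they come from a list of polynomial length which is determined by the samples away from the test sites.

\subsection{Notation and setting}

\begin{itemize}
\item $\Omega\subset\R^d$ is compact and convex. Absolutely continuous probability measures on $\Omega$ are treated as points and denoted by $x,y,z,w$. If $T$ is the optimal map from $x$ to $y$, then $\log_xy=T-\id\in L^2(x;\R^d)$.
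\item Positive constants $c,C$ depend only on the manifold and the sampling measure unless stated otherwise. We write $f\asymp g$ for $cg\leq f\leq Cg$, and $f\ll g$ for $f=o(g)$. \emph{Eventually} means almost surely for all sufficiently large $N$.
\item A correspondence $R$ between metric spaces $(\mathcal X_1,d_1)$ and $(\mathcal X_2,d_2)$ is a relation in which every point of either space has a \emph{partner}. Its distortion $\dis R$ is the supremum of $|d_1(x,x')-d_2(z,z')|$ over $(x,z),(x',z')\in R$. We normalize as in \cite{HMST}:
\[
d_{\GH}=\tfrac12\inf_R\dis R,\qquad d_{\GW}=\inf_\pi\dis(\operatorname{spt}\pi),
\]
where $\pi$ ranges over couplings. For compact spaces with fully supported measures, $d_{\GW}\geq2d_{\GH}$.
\item Two Euclidean facts are used without comment. If two points lie within $h$ of a line and their projections are $\ell$ apart, then their distance lies in $[\ell,\ell+2h^2/\ell]$. If $|a-b|+|b-a'|\leq(1+\tau)|a-a'|$ with $\tau\leq1$, then $b$ lies within $C\sqrt\tau\,|a-a'|$ of the line segment $[a,a']$.
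\end{itemize}

\section{Submanifolds in Wasserstein space}\label{sec:geometry}

\subsection{Parametrized submanifolds}

The following hypotheses, taken from \cite[Sections 2.1 and 3.1]{HMST}, are in force throughout.

\begin{assumption}\label{asp}
$\cS$ is a closed, connected, smooth Riemannian manifold of dimension $m\geq2$. The map $E$ is a bi-Lipschitz bijection from $\cS$ onto a set $\Lambda$ of absolutely continuous probability measures on $\Omega$, with distance $\W$. For $\theta\in\cS$, a linear map $B_\theta$ takes $T_\theta\cS$ to $C^1$ gradient fields on $\R^d$, and:
\begin{enumerate}[(i)]
\item $\|B_\theta\xi\|_{L^2(E(\theta))}\asymp\|\xi\|$ and $\|B_\theta\xi\|_{C^1(\R^d)}\leq C\|\xi\|$;
\item $\|\partial_t[B_{\gamma(t)}\dot\gamma(t)]\|_\infty\leq C\|\xi\|^2$ along short geodesics $\gamma(t)=\exp_\theta(t\xi)$, $t\in[0,1]$;
\item for each Lipschitz curve $\gamma$, the flow $\varphi_t$ of the fields $B_{\gamma(t)}\dot\gamma(t)$ pushes $E(\gamma(0))$ to $E(\gamma(t))$.
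\end{enumerate}
\end{assumption}

We identify $\cS$ with $\Lambda$. The symbol $\exp$ always refers to the smooth metric of $\cS$, and a minimizing geodesic of that metric is called a \emph{segment}. The metric $\WL$ is the length metric induced by $\W$ on $\Lambda$. It is bi-Lipschitz equivalent to $\W$ and to the distance of $\cS$. Distances on $\Lambda$ refer to $\WL$ unless specified.

\begin{example}\label{ex}
Let $\cS\subset\R^d$ be a closed, connected, smooth submanifold, and let $E(\theta)$ be the translate by $\theta$ of a compactly supported density. Assumption \ref{asp} holds with constant fields $B_\theta\xi=\xi$. Here $\W$ is the Euclidean distance and $\WL$ is the geodesic distance. By the Nash embedding theorem, every closed connected Riemannian manifold of dimension at least two is of this form.
\end{example}

\subsection{Local linearization to second order}

Let $P_x$ be the orthogonal projection of $L^2(x;\R^d)$ onto the $m$-dimensional range of $B_x$. Set
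\[
\Xi_x=P_x\log_x,\qquad |\xi|_x=\|B_x\xi\|_{L^2(x)}.
\]
The next proof uses the stability of optimal transport near a strongly convex potential, an argument that appears in \cite{Gigli,MBNW}.

\begin{proposition}\label{prop:chart}
Let $\rho$ be sufficiently small, and let $y=\exp_x\xi$ and $z=\exp_x\zeta$ with $\|\xi\|,\|\zeta\|\leq\rho$. Then, in $L^2(x)$,
\begin{gather}
\log_xy=B_x\xi+O(\rho^2),\qquad \Xi_xy=B_x\xi+O(\rho^2),\label{eq:log}\\
\W(y,z)^2=\|\Xi_xy-\Xi_xz\|^2+O(\rho^4).\label{eq:quartic}
\end{gather}
Moreover, on $\Lambda\times\Lambda$,
\begin{equation}\label{eq:cubic}
0\leq\WL-\W\leq C\,\W^3.
\end{equation}
\end{proposition}

\begin{proof}
Let $v=\nabla\phi$ with $\|\nabla v\|_\infty\leq\frac12$. Put $\psi=\frac12|\cdot|^2+\phi$ and $\Phi(a,b)=\psi(a)+\psi^*(b)-\langle a,b\rangle$. The Hessian of the conjugate $\psi^*$ has eigenvalues in $[\frac23,2]$, so
\[
\tfrac13|b-a-v(a)|^2\leq\Phi(a,b)\leq|b-a-v(a)|^2 .
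\]
Also, $|a-b|^2-2\Phi(a,b)$ is a function of $a$ plus a function of $b$. Optimal couplings therefore minimize $\int\Phi$. Consequently, if a coupling $\pi$ satisfies
\begin{equation}\label{eq:near}
\int|b-a-v(a)|^2\dd\pi(a,b)=O(\rho^4),
\end{equation}
then so does the optimal coupling of its marginals, and the two quadratic costs differ by $O(\rho^4)$.

By (i) and (ii), the flow along $t\mapsto\exp_x(t\xi)$ has $\partial_t\varphi_t=B_x\xi+O(\rho^2)$ uniformly. Thus $(\id,\varphi_1)_\#x$ satisfies \eqref{eq:near} with $v=B_x\xi$, which proves \eqref{eq:log}.

Let $T,T'$ be the optimal maps from $x$ to $y,z$, and take $v=B_x(\zeta-\xi)$. Then $\|v\circ T-v\|_{L^2(x)}\leq C\rho\|T-\id\|_{L^2(x)}=O(\rho^2)$. By \eqref{eq:log}, the coupling $(T,T')_\#x$ satisfies \eqref{eq:near}. Hence $\W(y,z)^2=\|\log_xy-\log_xz\|^2+O(\rho^4)$. The components of both logarithms orthogonal to the range of $B_x$ are $O(\rho^2)$, and \eqref{eq:quartic} follows.

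Finally take $\rho=\|\xi\|$ and $\zeta=\xi/2$. Then $\Xi_xz=\frac12\Xi_xy+O(\rho^2)$, so \eqref{eq:quartic} gives $\W(x,z)+\W(z,y)\leq\W(x,y)+C\rho^3$. Repeated bisection bounds the $\W$-length of the segment from $x$ to $y$ by $\W(x,y)+C\sum_{j\geq0}2^j(2^{-j}\rho)^3$. This proves \eqref{eq:cubic} for close pairs. For the other pairs it follows from boundedness of $\WL$.
\end{proof}

Thus $\Xi_x$ preserves both $\W$ and $\WL$ up to $O(\rho^2)$ on points within $\rho$ of $x$. The error is $O(\rho^3)$ for pairs at distance at least $c\rho$. It is also $O(\rho^3)$ for pairs containing $x$, since $\rho$ can then be decreased to their distance. In a smooth chart we obtain
\begin{equation}\label{eq:first}
\WL(y,z)=|y-z|_x+O(\rho^2)\qquad\text{for $y,z$ within $\rho$ of $x$.}
\end{equation}
Using \eqref{eq:first} at two base points at distance $\rho$ shows that $|\cdot|_x$ is Lipschitz in $x$. It also shows that a Lipschitz curve has metric speed $|\dot\gamma|_\gamma$. So $\WL$ is the distance of a Lipschitz Riemannian tensor, whose volume we call the volume of $\Lambda$.

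\section{Sampling and graph approximation}\label{sec:graph}

\subsection{Definition and main result}

\begin{definition}
Let $\mu$ be a probability measure with a continuous positive density $p$ with respect to the volume of $\Lambda$. (Equivalently, it has such a density with respect to the volume of $\cS$.) Let $X$ consist of the first $N$ terms of an i.i.d.\ sequence with law $\mu$, and let $\mu_N$ be their empirical measure.

For a finite set $Y\subset\Lambda$ and arbitrary $x,y\in\Lambda$, a \emph{chain} is a sequence $x=z_0,\dots,z_n=y$ with $z_1,\dots,z_{n-1}\in Y$ and $\W(z_{k-1},z_k)\leq\eps$ for all $k$. Let $D_{Y,\eps}(x,y)$ be the least length $\sum_k\W(z_{k-1},z_k)$ of a chain. On $X\times X$, the function $D_{X,\eps}$ is the graph metric of \cite{HMST}. Set
\[
\GW_N(\eps)=d_{\GW}\big((X,D_{X,\eps},\mu_N),(\Lambda,\WL,\mu)\big),\qquad
\GH_N(\eps)=d_{\GH}\big((X,D_{X,\eps}),(\Lambda,\WL)\big).
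\]
Both are $+\infty$ if the graph is disconnected.
\end{definition}

With $r_N$ and $q_N$ as in \eqref{eq:r}, put
\[
\beta(\eps)=\eps^2+(r_N/\eps)^{2m/(m-1)}.
\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{asp}, the following hold with probability one.
\begin{enumerate}[(i)]
\item If $m\geq3$, then $\inf_{\eps>0}\GW_N(\eps)=(2+o(1))\,r_N$.
\item If $m=2$, then $cq_N\leq\inf_{\eps>0}\GW_N(\eps)\leq Cq_N$ for all large $N$.
\item For every $m\geq2$, $\inf_{\eps>0}\GH_N(\eps)=(1+o(1))\,r_N$.
\end{enumerate}
In each statement the infimum can be replaced by the value at any sequence of radii with
\begin{equation}\label{eq:window}
r_N^{(m+1)/(2m)}\ll\eps_N\ll r_N^{1/2}.
\end{equation}
Furthermore, for all large $N$ and all $\eps\in[Cr_N,c]$,
\begin{equation}\label{eq:general}
\GW_N(\eps)\leq C\beta(\eps)+\begin{cases}(2+o(1))\,r_N,&m\geq3,\\ Cq_N,&m=2.\end{cases}
\end{equation}
\end{theorem}

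\begin{remark}
The choice $\eps_N=N^{-1/(2m-1)}$ satisfies \eqref{eq:window} and requires only the dimension. Proposition \ref{prop:outside} shows that neither exponent in \eqref{eq:window} can be improved, for any $\Lambda$ and $\mu$. The bound \eqref{eq:general} improves \eqref{eq:old} throughout the range $r_N\ll\eps\ll1$.
\end{remark}

By Example \ref{ex}, the next consequence applies to every closed connected Riemannian manifold of dimension $m\geq2$. For random samples it raises the factor in \cite{AFMM} to one.

\begin{corollary}
Let $d_{\mathrm H}(X,\Lambda)=\max_x\WL(x,X)$. Almost surely, both $d_{\GH}((X,\WL),(\Lambda,\WL))$ and $d_{\mathrm H}(X,\Lambda)$ equal $(1+o(1))r_N$.
\end{corollary}

\begin{proof}
The first quantity is at most the second, which is at most $(1+o(1))r_N$ by Proposition \ref{prop:matching} below. Under \eqref{eq:window}, Lemma \ref{lem:graph} gives $D_{X,\eps_N}=\WL+o(r_N)$ uniformly. Now apply Theorem \ref{thm:main}(iii).
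\end{proof}

\subsection{Graph distances}

We select the vertices of a chain from thin tubes. Thin strips are used for a similar purpose in \cite{DMPP}, for hop distances in the plane.

\begin{lemma}\label{lem:graph}
Eventually the following holds. If $\eps\in[Cr,c]$ and every sample lies within $N^{-2}$ of the finite set $Y$, then
\[
|D_{Y,\eps}-\WL|\leq C\beta(\eps)\,\WL\qquad\text{on }\Lambda\times\Lambda.
\]
\end{lemma}

\begin{proof}
The lower bound on $D_{Y,\eps}$ follows by applying \eqref{eq:cubic} to each edge.

Let $\ell=c_0\eps$ with $c_0$ small, and $h=C_1(r^m/\eps)^{1/(m-1)}$ with $C_1$ large. Then $h\leq\ell$ when $\eps\geq Cr$. The $h/4$-neighborhood of a segment of length $\ell$ has mass at least $c\ell h^{m-1}=cc_0C_1^{m-1}r^m$. Discretize $\eps$ and the endpoints of the segment at mesh $N^{-2}$. This leaves polynomially many neighborhoods. For $C_1$ large, the Borel--Cantelli lemma shows that eventually each contains a sample. Hence every segment of length $\ell$ passes within $h$ of $Y$.

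If $\WL(x,y)\leq\eps$, a single edge suffices. Otherwise divide a $\WL$-shortest path at points $x=x_0,\dots,x_n=y$ with equal spacing $\sigma\in[\eps/8,\eps/4]$. Put $z_0=x$ and $z_n=y$. For $0<k<n$, choose $z_k\in Y$ within $h$ of the initial piece of length $\ell$ of the segment from $x_k$ to $x_{k+1}$. For small $c_0$ we have $\WL(x_k,z_k)\leq\sigma/10$, so the $z_k$ form a chain.

Fix $0<k<n$ and apply $\Xi_{x_k}$. The images of the points $x_i$ with $k-1\leq i\leq\min(k+2,n)$ have distances $|i-j|\sigma+O(\eps^3)$. They therefore lie in order within $C\eps^2$ of a line. By \eqref{eq:log} the images of the segments between them also lie within $C\eps^2$ of this line. The images of $z_k,z_{k+1}$ thus lie within $C(h+\eps^2)$ of it. Projecting onto the line gives
\[
\W(x_{k-1},z_k)+\W(z_k,z_{k+1})=\W(x_{k-1},x_k)+\W(x_k,z_{k+1})+O(\eps^3+h^2/\eps).
\]
The error is $O(\eps\beta(\eps))$. With $s_k=\W(x_{k-1},z_k)$ we obtain
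\[
\W(z_k,z_{k+1})\leq\sigma+s_{k+1}-s_k+C\eps\beta(\eps).
\]
Since $s_1=\W(z_0,z_1)$ and $s_n\leq\sigma$, the chain has length at most $n\sigma+Cn\eps\beta(\eps)$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{thm:main}}

Let $\W_\infty$ be the $\infty$-transport distance between measures on $(\Lambda,\WL)$. The following estimate is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:matching}
Almost surely $d_{\mathrm H}(X,\Lambda)\leq(1+o(1))r_N$. If $m\geq3$, then also $\W_\infty(\mu,\mu_N)\leq(1+o(1))r_N$.
\end{proposition}

For $m=2$ we use \cite[Theorem 2]{GGHS}: on a closed connected smooth surface, with a density bounded above and below, $\W_\infty(\mu,\mu_N)\leq Cq_N$ with probability $1-O(N^{-2})$. This transfers from $\cS$ to the equivalent metric $\WL$, and it holds eventually.

Consider the correspondence of all pairs in $\Lambda\times X$ at distance at most $d_{\mathrm H}(X,\Lambda)$, and the support of a $\W_\infty$-optimal coupling. By Lemma \ref{lem:graph} they give, for $\eps\in[Cr,c]$,
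\[
\GH_N(\eps)\leq d_{\mathrm H}(X,\Lambda)+C\beta(\eps),\qquad\GW_N(\eps)\leq2\W_\infty(\mu,\mu_N)+C\beta(\eps).
\]
Condition \eqref{eq:window} says that $\beta(\eps_N)=o(r_N)$. All upper bounds in the theorem follow. \qed

\section{Lower bounds for arbitrary correspondences}\label{sec:lower}

Throughout this section $N$ is large, the conclusion of Lemma \ref{lem:graph} holds, and every point of $\Lambda$ lies within $2r$ of a sample. Set
\[
\eps_-=r^{(m+1)/(2m)}/\log N,\qquad\eps_+=r^{1/2}\log N.
\]

\subsection{Small and large radii}

Outside $(\eps_-,\eps_+)$ the diameter already separates the graph from the manifold. For small radii we count paths, as is customary in first-passage percolation. For large radii we vary the endpoints of a long path, in the spirit of Berger's lemma on diametral pairs.

\begin{proposition}\label{prop:outside}
Eventually $\GH_N(\eps)\geq cr\log^2N$ for all $\eps\leq\eps_-$ and all $\eps\geq\eps_+$.
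\end{proposition}

\begin{proof}
Let $\Delta=\diam(\Lambda,\WL)$. We have $2\GH_N(\eps)\geq|\diam(X,D_{X,\eps})-\Delta|$, and the graph diameter is nonincreasing in $\eps$. It suffices to show that this diameter is at least $\Delta+cr\log^2N$ at $\eps_-$, and at most $\Delta-cr\log^2N$ at $\eps_+$.

\medskip\noindent\emph{The radius $\eps=\eps_-$.}
Fix $x_0,y_0$ at distance $\Delta$. Put $u=\WL(x_0,\cdot)$ and
\[
\chi(z,z')=\WL(z,z')-u(z')+u(z)\geq0.
\]
Call $(z,z')$ a \emph{step} if $u(z)\geq\Delta/2$ and $\W(z,z')\leq\eps$. Given such a $z$, let $w$ lie at distance $4\eps$ from $z$ on a shortest path to $x_0$. For a step,
\[
\chi(z,z')\geq\WL(w,z)+\WL(z,z')-\WL(w,z')
=\|\Xi_zw\|+\|\Xi_zz'\|-\|\Xi_zz'-\Xi_zw\|+O(\eps^3).
\]
Let $\tau\geq\eps^2$. If $\chi(z,z')\leq\tau\eps$, then $\Xi_zz'$ lies within $C\eps\sqrt\tau$ of the line spanned by $\Xi_zw$. By \eqref{eq:log}, these $z'$ have total mass at most $C\eps^m\tau^{(m-1)/2}$. Summing this bound over the levels $\tau,2\tau,\dots$ gives
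\[
\int_{\{z':\,(z,z')\text{ is a step}\}}e^{-\chi(z,z')/(\tau\eps)}\dd\mu(z')\leq C_1\eps^m\tau^{(m-1)/2}.
\]
Choose $\tau$ so that the right side equals $e^{-2}/N$. Then $\tau\asymp r\log^2N$, so indeed $\tau\geq\eps^2$.

Consider sequences of $n+1$ distinct samples that form $n$ consecutive steps with $\sum\chi\leq n\tau\eps$. Their expected number is at most $N^{n+1}e^n(e^{-2}/N)^n=Ne^{-n}$. Eventually there is none with $n\geq\Delta/(8\eps)$.

Take samples $x,y$ within $2r$ of $x_0,y_0$, and a shortest chain $(z_k)$ from $x$ to $y$ without repetitions. The function $u$ changes by at most $2\eps$ along an edge, so the chain ends with at least $\Delta/(8\eps)$ consecutive steps. Hence
\[
\sum_k\WL(z_{k-1},z_k)=u(y)-u(x)+\sum_k\chi(z_{k-1},z_k)\geq\Delta-4r+\tau\Delta/8.
\]
By \eqref{eq:cubic} and $\eps^2=o(r)$, we get $D_{X,\eps}(x,y)\geq\Delta+c\tau$.

\medskip\noindent\emph{The radius $\eps=\eps_+$.}
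Let $f(x)=\frac12\|\id\|_{L^2(x)}^2$ be half the second moment of $x$. It is bounded and satisfies
\begin{equation}\label{eq:moment}
f(y)-f(x)=\langle\id,\log_xy\rangle_{L^2(x)}+\tfrac12\W(x,y)^2 .
\end{equation}
Let $x,y\in X$. We show that $D_{X,\eps}(x,y)\leq\Delta-c\eps^2$, with error terms uniform in $x,y$. By Lemma \ref{lem:graph} we may assume $\WL(x,y)\geq\frac34\Delta$. Put $t=\kappa\eps^2$, where $\kappa$ is a small constant. Since $r=o(t)$, there are samples $x',y'$ within $Ct$ of $x,y$ with
\[
\Xi_xx'=tP_x\id+o(t),\qquad\Xi_yy'=tP_y\id+o(t).
\]
Join $x'$ to $y'$ by a shortest chain for the smaller radius $r^{1/2}=o(\eps)$. Its length is at most $\Delta+Cr$. Cut it at samples $x'=z_0,\dots,z_n=y'$ into pieces with lengths in $[\eps/8,\eps/3]$. By Lemma \ref{lem:graph} and \eqref{eq:cubic}, the numbers $a_k=\W(z_{k-1},z_k)$ satisfy
\[
\eps/9\leq a_k\leq\eps/3,\qquad\tfrac23\Delta\leq\sum_ka_k\leq\Delta+o(t).
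\]
Define slopes and gains by
\[
s_k=\frac{f(z_k)-f(z_{k-1})}{a_k},\qquad g_k=a_k+a_{k+1}-\W(z_{k-1},z_{k+1})\geq0.
\]
Let $v_k^\pm$ be the unit vectors in the directions $\log_{z_k}z_{k\pm1}$. The coupling through $z_k$ gives
\[
\W(z_{k-1},z_{k+1})^2\leq\|a_kv_k^--a_{k+1}v_k^+\|^2=(a_k+a_{k+1})^2-a_ka_{k+1}\|v_k^-+v_k^+\|^2,
\]
so $\|v_k^-+v_k^+\|^2\leq Cg_k/\eps$. By \eqref{eq:moment},
\[
s_{k+1}-s_k=\langle\id,v_k^-+v_k^+\rangle+\tfrac12(a_k+a_{k+1}).
\]
Summing and using the Cauchy--Schwarz inequality with $n\leq C/\eps$, we find
\[
s_n-s_1\geq\frac\Delta2-\frac C\eps\Big(\sum_kg_k\Big)^{1/2}.
\]

Suppose $s_n-s_1<\Delta/4$. Then $\sum_kg_k\geq c_1\eps^2$, with $c_1$ independent of $\kappa$. Deleting the interior $z_k$ of a suitable parity saves at least $c_1\eps^2/2$ and leaves a chain for the radius $\eps$. Adding the edges $xx'$ and $y'y$ costs at most $C\kappa\eps^2$. This proves the claim for small $\kappa$.

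Suppose instead $s_n-s_1\geq\Delta/4$. Let $v=\Xi_xz_1/\|\Xi_xz_1\|$. Proposition \ref{prop:chart} gives
\[
\W(x,z_1)-a_1=\|\Xi_xz_1\|-\|\Xi_xz_1-\Xi_xx'\|+O(\eps^3)=t\langle P_x\id,v\rangle+o(t).
\]
By \eqref{eq:moment} and \eqref{eq:log}, $s_1=\langle P_x\id,v\rangle+O(\eps)$. Thus $\W(x,z_1)=a_1+ts_1+o(t)$. In the same way, $\W(z_{n-1},y)=a_n-ts_n+o(t)$. The chain $x,z_1,\dots,z_{n-1},y$ therefore has length at most $\Delta-t\Delta/4+o(t)$.
\end{proof}

\subsection{First variation of the graph distance}

From now on $\eps\in[\eps_-,\eps_+]$ and $D=D_{X,\eps}$. All estimates are uniform in this range, where
\begin{equation}\label{eq:beta}
\beta=\beta(\eps)\leq2r\log^4N .
\end{equation}
Fix a point $o$ with $p(o)=p_{\min}$. Choose a smooth chart in which $o=0$ and $|\cdot|_o$ is the Euclidean norm $|\cdot|$. Write $\BB_\rho$ for the open coordinate ball of radius $\rho$ about $o$. The Lebesgue density of $\mu$ in this chart is continuous and equals $p_{\min}$ at $0$.

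\begin{lemma}\label{lem:variation}\hfill
\begin{enumerate}[(i)]
\item For all $z,z',w\in\Lambda$, $|D(z',w)-D(z,w)|\leq2\WL(z,z')+r$.
\item Let $\rho$ be sufficiently small and $z,z',w\in\BB_\rho$. If $s\geq\max(|z-z'|,r)$ and $s^{2/5}\leq|z-w|$, then
\[
\Big|D(z',w)-D(z,w)-\Big\langle z'-z,\frac{z-w}{|z-w|}\Big\rangle\Big|\leq C\sqrt\rho\,s.
\]
\item There are a finite set $\cL\subset\Lambda$ and a small $\rho_1>0$, both deterministic and independent of $N$, such that for $z\in\BB_{\rho_1}$ and $z'\in\Lambda$,
\[
\WL(z,z')\leq C\max_{w\in\cL}|D(z',w)-D(z,w)|+Cr.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Subchains of shortest chains are shortest. Hence, if $y$ is a vertex other than the first on a shortest chain from $z$ to $w$, then
\begin{equation}\label{eq:reroute}
D(z',w)-D(z,w)\leq D(z',y)-D(z,y).
\end{equation}

(i) Take $y$ to be the second vertex. By Lemma \ref{lem:graph} the right side is at most $2\WL(z,z')+C\beta\eps$, and $\beta\eps=o(r)$. Then exchange $z$ and $z'$.

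(ii) Put $\sigma=s^{2/5}$. Note that $s^{1/5}\leq\sqrt{2\rho}$, that $\eps=o(\sigma)$, and that $\beta\leq\sigma^2$ by \eqref{eq:beta}. We prove the upper bound on $D(z',w)-D(z,w)$ assuming only $|z-w|\geq\sigma/2$. The lower bound then follows by exchanging $z$ and $z'$, which changes the unit vector by $O(s/\sigma)$.

Let $\ell_j=2^{-j}D(z,w)$, and let $J\geq0$ be the first index with $\ell_J\leq\sigma$. Then $\ell_J\asymp\sigma$. On a shortest chain from $z$ to $w$, choose vertices $y_0=w,y_1,\dots,y_J$ with $D(z,y_j)=\ell_j+O(\eps)$. Lemma \ref{lem:graph} and \eqref{eq:first} give
\[
|y_{j+1}-z|_z+|y_j-y_{j+1}|_z\leq|y_j-z|_z+C\ell_j^2.
\]
So the directions of $y_j-z$ and $y_{j+1}-z$ differ by at most $C\sqrt{\ell_j}$. For $y=y_J$, summation shows that the directions of $y-z$ and $w-z$ differ by at most $C\sqrt\rho$. Next, by Lemma \ref{lem:graph} and Proposition \ref{prop:chart},
\[
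D(z',y)-D(z,y)=\|\Xi_zy-\Xi_zz'\|-\|\Xi_zy\|+O(\sigma^3)
=-\Big\langle\Xi_zz',\frac{\Xi_zy}{\|\Xi_zy\|}\Big\rangle+O\Big(\sigma^3+\frac{s^2}\sigma\Big).
\]
The error is $O(s^{6/5})=O(\sqrt\rho\,s)$. Moreover $\Xi_zz'=B_z(z'-z)+O(s^2)$ and $\Xi_zy=B_z(y-z)+O(\sigma^2)$, and the tensor at $z$ is Euclidean up to $O(\rho)$. Inserting these facts in \eqref{eq:reroute} proves (ii).

(iii) Fix a small $\rho_0$, and include in $\cL$ the points $w_1,\dots,w_m$ at distance $\rho_0/2$ from $0$ on the positive coordinate axes. Choose $s_0$ with $s_0^{2/5}\leq\rho_0/4$, and $\rho_1$ much smaller than $\rho_0$. If $r\leq|z-z'|\leq s_0$, part (ii) gives
\[
|D(z',w_j)-D(z,w_j)|\geq|(z'-z)_j|-C(\sqrt{\rho_0}+\rho_1/\rho_0)|z'-z|.
\]
The maximum over $j$ is at least $c|z'-z|$. The case $|z-z'|<r$ is trivial. All remaining $z'$ satisfy $\WL(z,z')\geq s_0/2$. For these, add an $s_0/16$-net of $\Lambda$ to $\cL$, and apply Lemma \ref{lem:graph} with the net point nearest to $z$.
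\end{proof}

\subsection{Reduction to polynomially many maps}

Fix finitely many distinct points of $\BB_{\rho_1/2}$. Let $U$ be the union of the coordinate balls of radius $\log^{-5}N$ about them. Let $Z\supset\cL$ be a deterministic, ordered $N^{-2}$-net of $\Lambda$ with at most $CN^{2m}$ points. The next lemma describes every correspondence of small distortion without using the samples in $U$.

\begin{lemma}\label{lem:list}
There is a list $\cF$, determined by $X\setminus U$, of at most $N^C$ pairs $(D',G)$ with the following property. Here $D'$ is a function on $Z\times Z$ and $G:\Lambda\to Z$ is a Borel map. Let $\eps\in[\eps_-,\eps_+]$ and $\delta\geq r$, and let $R$ be a correspondence between $(\Lambda,\WL)$ and $(X,D)$ with $\dis R\leq\delta$. Then some $(D',G)\in\cF$ satisfies $D'=D+o(r)$ uniformly on $Z\times Z$, and
\begin{equation}\label{eq:G}
\WL(G(x),z)\leq C_0\delta\quad\text{whenever $(x,z)\in R$ and one of $z$, $G(x)$ lies in $\BB_{\rho_1}$.}
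\end{equation}
The constant $C_0$ does not depend on the choice of $U$.
\end{lemma}

\begin{proof}
Let $Y=(X\setminus U)\cup\{z\in Z:\WL(z,U)\leq N^{-2}\}$. Lemma \ref{lem:graph} applies to both $X$ and $Y$. These sets agree outside the balls of doubled radius, and the doubled balls are much further than $\eps$ apart.

Follow a shortest $Y$-chain. When an interior vertex lies in a doubled ball, consider the stretch from the preceding vertex to the vertex after the last interior visit to that ball. Replace it by a shortest $X$-chain and continue from its end. The ends of the stretch are at distance $O(\log^{-5}N)$. By Lemma \ref{lem:graph} and \eqref{eq:beta}, the replacement costs at most $C\beta\log^{-5}N=o(r)$. There is at most one replacement per ball, and the result is an $X$-chain. The argument is symmetric in $X$ and $Y$, so $D_{Y,\eps}=D+o(r)$ uniformly.

As $\eps$ varies, the restriction $D'$ of $D_{Y,\eps}$ to $Z\times Z$ takes at most $(N+|Z|)^2+1$ forms. For each of them and each tuple $(\bar x_w)_{w\in\cL}$ in $Z$, let $G(x)$ be the first minimizer over $z\in Z$ of
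\begin{equation}\label{eq:objective}
\max_{w\in\cL}|D'(z,w)-\WL(x,\bar x_w)| .
\end{equation}
These pairs form $\cF$.

Now let $R$ be given. For $w\in\cL$, take a sample within $2r$ of $w$, and let $\bar x_w\in Z$ be within $N^{-2}$ of a partner of that sample. For $(x,z)\in R$, Lemma \ref{lem:variation}(i) gives $|D(z,w)-\WL(x,\bar x_w)|\leq C\delta$. Hence \eqref{eq:objective} is at most $C\delta$ at the net point nearest to $z$, and therefore also at $G(x)$. It follows that $|D(G(x),w)-D(z,w)|\leq C\delta$ for all $w\in\cL$. Lemma \ref{lem:variation}(iii) yields \eqref{eq:G}.
\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{thm:main}(i) and (iii)}

Fix $\alpha\in(0,1)$. We show that eventually, for all $\eps\in[\eps_-,\eps_+]$, no correspondence has distortion at most $2\alpha r$. Together with Proposition \ref{prop:outside} and $\GW_N\geq2\GH_N$, this gives both lower bounds as $\alpha\uparrow1$. Choose $\eta>0$ such that
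\[
\gamma:=(1+\eta)^{m+3}(\alpha+\eta)^m<1 .
\]

\paragraph{Directions and test sites}
Urysohn's inequality \cite{Schneider} states that a compact convex set $A\subset\R^m$ of mean width $b$ has volume at most $\omega_m(b/2)^m$. The function $e\mapsto\width(A,e)$ on the unit sphere is $(\diam A)$-Lipschitz, and $b\geq c\diam A$. Sufficiently well distributed unit vectors $e_1,\dots,e_n$ therefore satisfy, for all such $A$,
\begin{equation}\label{eq:urysohn}
\vol A\leq\omega_m\Big(\frac{1+\eta}{2n}\sum_{k=1}^n\width(A,e_k)\Big)^m .
\end{equation}
Let $K\geq1$ be a large constant and $\rho\in(0,\rho_1)$ a small one; they are specified below, in this order. For $u\in\{0,1\}^n$ put
\[
o_u=\rho\sum_{k=1}^n3^{-k}u_ke_k .
\]
These are distinct points of $\BB_{\rho/2}$, and we use them as the centers of $U$. Each $o_u$ has one neighbor in direction $e_k$ or $-e_k$ for each $k$, obtained by changing $u_k$.

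In the ball of $U$ about $o_u$, choose deterministic sites $y_i\in Z$, $i\in I_u$. We require the closed balls of radius $Kr$ about all sites to be disjoint and contained in $U$. We can take all $I_u$ of the same size $M=N^{1-o(1)}$.

\paragraph{Linear constraints}
Suppose that $\dis R\leq2\alpha r$. Take $(D',G)$ from Lemma \ref{lem:list} with $\delta=2r$. Let $x_i$ be the first minimizer of $\WL(G(\cdot),y_i)$ in $Z$, and let $z_i\in X$ be a partner of $x_i$.

The sample nearest to $y_i$ has a partner within $N^{-2}$ of some $x\in Z$. By the distortion bound and Lemma \ref{lem:graph}, every partner of $x$ lies within $Cr$ of $y_i$. By \eqref{eq:G} so does $G(x)$, hence also $G(x_i)$, and by \eqref{eq:G} again also $z_i$. The constants here do not depend on $U$ or $\rho$. We can thus fix $K$ so that
\[
a_i:=(z_i-y_i)/r\quad\text{satisfies}\quad|a_i|\leq K .
\]

Let $u,v$ differ only in coordinate $k$, with $u_k=1$, and let $i\in I_u$, $j\in I_v$. The direction of $y_i-y_j$ is $e_k+o(1)$. Two applications of Lemma \ref{lem:variation}(ii) with $s=Kr$ give
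\[
D(z_i,z_j)=D'(y_i,y_j)+r\langle a_i-a_j,e_k\rangle+O(\sqrt\rho\,Kr)+o(r).
\]
Put $t_{ij}=(\WL(x_i,x_j)-D'(y_i,y_j))/r$. These numbers are determined by $(D',G)$. Let $g_j$ be $\langle a_j,e_k\rangle$ rounded to a multiple of $1/N$. For small $\rho$, the distortion bound implies
\begin{equation}\label{eq:linear}
|\langle a_i,e_k\rangle-g_j-t_{ij}|\leq\delta_1:=2\alpha+\eta\qquad(i\in I_u,\ j\in I_v).
\end{equation}
We also take $\rho$ so small that the Lebesgue density of $\mu$ on $\BB_\rho$ is at most $(1+\eta)p_{\min}$.

\paragraph{Two sites confine all the others}
The following step has the flavor of the container method of Kleitman and Winston \cite{KW}: a small part of a solution restricts all of it. Put $\bar t_j=M^{-1}\sum_{i\in I_u}t_{ij}$. Let $b^+$ and $b^-$ be the maximum and minimum of $g_j+\bar t_j$ over $j\in I_v$, attained at $j^+$ and $j^-$. By this definition and \eqref{eq:linear},
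\begin{align*}
\langle a_j,e_k\rangle&\in\big[\,b^--\bar t_j-\tfrac1N,\ b^+-\bar t_j+\tfrac1N\,\big]&&(j\in I_v),\\
\langle a_i,e_k\rangle&\in\big[\,g_{j^+}+t_{ij^+}-\delta_1,\ g_{j^-}+t_{ij^-}+\delta_1\,\big]&&(i\in I_u).
\end{align*}
The intervals in the first line have length $b^+-b^-+2/N$. Those in the second line have average length $2\delta_1-(b^+-b^-)$. So the average length over all $2M$ sites is $\delta_1+1/N$. Given $(D',G)$, all these intervals are determined by the four quantities $j^\pm$, $g_{j^\pm}$.

Do this for each of the $n2^{n-1}$ neighboring pairs $u,v$. Every site $i$ receives one nonempty interval $J_{ik}$ for each $k$. Define
\[
A_i=\{\,y_i+ra:\ |a|\leq K,\ \langle a,e_k\rangle\in J_{ik}\text{ for all }k\,\}.
\]
The $A_i$ are disjoint convex subsets of $U$, and $A_i$ contains the sample $z_i$. The average over $i$ of $\frac1n\sum_k|J_{ik}|$ is $2\alpha+\eta+1/N$. By Markov's inequality, at least $c'M$ sites have $\frac1n\sum_k|J_{ik}|\leq2(\alpha+\eta)$, where $c'>0$ depends on $\eta$. For these sites, \eqref{eq:urysohn} and \eqref{eq:r} give
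\begin{equation}\label{eq:mass}
\mu(A_i)\leq(1+\eta)^{m+1}(\alpha+\eta)^m\omega_mp_{\min}r^m=\frac\gamma{(1+\eta)^2}\,\frac{\log N}N.
\end{equation}

\paragraph{The union bound}
Run through $\cF$ and through all possible values of $j^\pm,g_{j^\pm}$ for all neighboring pairs. Keep those resulting families $(A_i)$ in which at least $c'M$ sets satisfy \eqref{eq:mass}. This gives a list of at most $N^{C'}$ families, with $C'$ depending on $n$, and the list is determined by $X\setminus U$. We have shown that if some $\eps\in[\eps_-,\eps_+]$ admits a correspondence of distortion at most $2\alpha r$, then all sets of some listed family meet $X$.

Condition on which samples fall outside $U$ and on their positions. The other $N_U$ samples are independent with law $\mu|_U/\mu(U)$. By Chernoff's bound, eventually $N_U\leq(1+\eta)N\mu(U)$. In that case a set satisfying \eqref{eq:mass} contains no sample with conditional probability
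\[
\big(1-\mu(A_i)/\mu(U)\big)^{N_U}\geq N^{-\gamma}.
\]
Multinomial counts are negatively associated \cite{JP}. In particular, the probability that several disjoint sets are all occupied is at most the product of the individual probabilities. The conditional probability that some listed family is fully occupied is therefore at most
\[
N^{C'}\exp(-c'MN^{-\gamma})=\exp(-N^{1-\gamma-o(1)}).
\]
This is summable, and the Borel--Cantelli lemma completes the proof. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:main}(ii)}

Let $m=2$. A subset of an axis-parallel square is an \emph{upper set} if it is preserved by increasing either coordinate within the square. We use the lower bound for up-right matchings \cite{Shor,RT}. By the deficiency form of Hall's theorem, it can be stated as follows.
\begin{quote}
There is $c_2>0$ such that, for two independent uniform samples of size $n$ in a square, with probability tending to one some closed upper set contains at least $c_2\sqrt n(\log n)^{3/4}$ more points of the first sample than of the second.
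\end{quote}

Since $r\log^2N\gg q_N$, Proposition \ref{prop:outside} reduces the claim to $\eps\in[\eps_-,\eps_+]$. Let $U=\BB_{\log^{-5}N}$ and let $\kappa>0$ be small. Suppose that the support of some coupling of $\mu$ and $\mu_N$ has distortion at most $\delta=\kappa q_N$. Take $G$ from Lemma \ref{lem:list}, and put $\nu=G_\#\mu$ and $t=2C_0\delta$. Write $A^t$ for the closed coordinate $t$-neighborhood of $A$. By \eqref{eq:G},
\begin{equation}\label{eq:sandwich}
\mu_N(A)\leq\nu(A^t)\leq\mu_N(A^{2t})\qquad\text{for all closed }A\subset U .
\end{equation}

Place $\lceil\log^2N\rceil$ squares $S_j$ of side $\ell=c\log^{-6}N$ in $U$, at distance at least $\ell$ from each other and from $\partial U$. Write $\mu$ as a mixture of the uniform laws on the $S_j$, each with weight $p_{\min}\ell^2/2$, and a remainder. Condition on the component from which each sample is drawn, and on the positions of the samples drawn from the remainder. This fixes $X\setminus U$ and hence $\cF$. It leaves $n_j$ independent uniform points in $S_j$.

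By Chernoff's bound, outside events of summable probability, all $n_j\asymp N\ell^2$ and every disc of radius $t$ centered in $U$ holds at most $C_1Nt^2$ samples. Here $C_1$ is independent of $\kappa$, because $Nt^2\gg\log N$.

Fix one of the at most $N^C$ possible measures $\nu$. Say that $S_j$ \emph{passes} if \eqref{eq:sandwich} holds for closed $A\subset S_j$ and the disc bound holds for centers in $S_j^{2t}$. This depends only on the uniform points in $S_j$, so the squares pass independently.

Suppose that $S_j$ passes for two independent choices of these points, giving empirical measures $\mu_N,\mu_N'$. A closed upper set $A\subset S_j$ is bounded by a curve of length at most $4\ell$. So $A^{2t}\setminus A$ is covered by $C\ell/t$ of the discs, and
\[
N\mu_N(A)-N\mu_N'(A)\leq N\mu_N'(A^{2t}\setminus A)\leq CN\ell t\leq C\kappa\sqrt{n_j}\,(\log n_j)^{3/4}.
\]
The samples from the remainder cancel on the left. If $C\kappa<c_2$, the quoted result shows that both choices pass with probability at most $1/4$. Each square thus passes with probability at most $1/2$. The probability that all squares pass for some $\nu$ is at most $N^C2^{-\log^2N}$, which is summable. Hence eventually $\GW_N(\eps)\geq\kappa q_N$ for all $\eps$. This finishes the proof of Theorem \ref{thm:main}. \qed

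\section{Conclusion and outlook}

For $m\geq3$, the optimal Gromov--Wasserstein error of a neighborhood graph depends, to leading order, only on the dimension and on the minimum of the sampling density. The embedding into Wasserstein space does not enter. Neither an adaptive radius nor a well-chosen correspondence lowers the leading term.

Three questions are left open here. The first is the constant in Theorem \ref{thm:main}(ii). The second is the exact error when $\eps$ is comparable to an endpoint of \eqref{eq:window}, where the bias of the graph competes with the sampling error. The third is the case of manifolds with boundary, where empty regions at the boundary may change the constant.

\appendix
\section{Proof of Proposition \ref{prop:matching}}\label{app}

The covering bound is of classical type \cite{Janson,Penrose}, and the order of $\W_\infty$ is known from \cite{SY,GGHS}. We need the constant one, so we verify Hall's condition directly. Large sets are handled by a dyadic decomposition, as in those matching results.

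\paragraph{Partitions}
Triangulate $\cS$ and parametrize each $m$-simplex by a bi-Lipschitz map from $[0,1]^m$. The images of the dyadic cubes of side $\ell\leq1$ form nested partitions $\cQ_\ell$, up to null sets. Put $\cQ_2=\{\Lambda\}$. Each $Q\in\cQ_\ell$ has diameter at most $C\ell$, mass $\asymp\ell^m$ and boundary measure at most $C\ell^{m-1}$.

Let $\hat Q$ be an open ball of $\cS$ of radius $C\ell$ containing the $\ell$-neighborhood of $Q$. Take $\hat Q=\Lambda$ if $\ell$ exceeds a small constant. At each scale these sets have bounded overlap. With perimeters measured in $\cS$, the relative isoperimetric inequality gives
\begin{equation}\label{eq:iso}
\min\{\mu(\hat Q\cap F),\mu(\hat Q\setminus F)\}^{(m-1)/m}\leq C\Per(F;\hat Q).
\end{equation}

Fix $\eta\in(0,1)$ and then a large $L$. Let $n$ run through the sequence $\lceil(1+\eta)^k\rceil$, and let $N$ lie between $n$ and the next term. In this appendix $r=r_n$, so $r\leq(1+\eta)r_N$ for large $n$. The \emph{cells} are the members of a partition of scale $\asymp\eta r$ with diameters at most $\eta r$. The \emph{blocks} are the members of $\cQ_{\ell_1}$, where $\ell_1\in[Lr,2Lr)$. A union of cells is \emph{small} if its diameter is at most $C_1Lr$, where $C_1\geq2$ is chosen so that blocks are small.

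\paragraph{Concentration}
Put $H(a,b)=a\log(a/b)-a+b$. For a fixed set $A$, the sequence $\mu_N(A)$ is a reverse martingale. Doob's inequality and Chernoff's bound give
\[
\mathbb P\big(H(\mu_N(A),\mu(A))>t/n\text{ for some }N\geq n\big)\leq2e^{-t}.
\]
There are at most $C_{\eta,L}\,n$ sets that are small or belong to some $\cQ_\ell$ with $\ell\geq\ell_1$. Take $t=(1+\eta)\log n$. Since $n^{-\eta}$ is summable along our sequence, eventually all these sets satisfy
\begin{equation}\label{eq:entropy}
H(\mu_N(A),\mu(A))\leq(1+\eta)\frac{\log n}n,\qquad\text{and hence}\qquad|\mu_N(A)-\mu(A)|\leq C\big(r^m+\sqrt{r^m\mu(A)}\big).
\end{equation}

\paragraph{Sets of small diameter}
Call two cells \emph{adjacent} if their distance is at most $(1+2\eta)r$. For a union of cells $A$, let $\Gamma A\supset A$ be the union of the cells adjacent to a cell of $A$.

Let $A$ be nonempty with diameter at most $Lr$. Then $\Gamma A$ is small. In a chart around it, the tensor and the density are constant up to factors $1+o(1)$. The Brunn--Minkowski inequality therefore gives, for large $n$,
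\[
b^{1/m}\geq a^{1/m}+v,\qquad\text{where }a=\mu(A),\quad b=\mu(\Gamma A),\quad v=(1+\eta)(\log n/n)^{1/m}.
\]
For $b\geq a$ the function $H(a,b)$ increases in $b$, and $H(b,a)-H(a,b)=(a+b)\log(b/a)-2(b-a)\geq0$. With $s=a^{1/m}$ we obtain
\[
H(b,a)\geq H(a,b)\geq(s+v)^m-s^m-ms^m\log(1+v/s)\geq(s+v)^m-s^m-ms^{m-1}v\geq v^m .
\]
Since $v^m>(1+\eta)\log n/n$, applying \eqref{eq:entropy} to $\Gamma A$ and to $A$ shows that
\begin{equation}\label{eq:hall}
\mu(A)\leq\mu_N(\Gamma A),\qquad\mu_N(A)\leq\mu(\Gamma A).
\end{equation}
Taking $A$ to be a cell gives $d_{\mathrm H}(X,\Lambda)\leq(1+4\eta)r$.

Now let $m\geq3$. We claim that the first inequality in \eqref{eq:hall} holds for every union of cells. The weighted Hall theorem then gives $\W_\infty(\mu,\mu_N)\leq(1+4\eta)r$, and letting $\eta\downarrow0$ proves the proposition.

\paragraph{Reduction to connected sets}
Suppose $\mu(A)>\mu_N(\Gamma A)$. Call two cells \emph{linked} if they are adjacent to a common cell. Both sides of the inequality are additive over the link components of $A$, so we may assume there is only one. Then $\Gamma A$ is connected under adjacency.

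The complement $A'=(\Gamma A)^c$ has $\Gamma A'\subset A^c$, and hence $\mu_N(A')>\mu(\Gamma A')$. Some link component $F$ of $A'$ satisfies
\begin{equation}\label{eq:violation}
\mu_N(F)>\mu(\Gamma F).
\end{equation}
The set $F^c$ is connected under adjacency. Indeed, a path of adjacent cells starting in another component of $A'$ stays in that component until it enters $\Gamma A$.

By \eqref{eq:hall}, $F$ has diameter greater than $Lr$. The same is true of $F^c$. To see this, note that its subset $A''=(\Gamma F)^c$ has $\Gamma A''\subset F^c$, so $\mu(A'')>\mu_N(\Gamma A'')$.

Call a block \emph{split} if it contains cells of both $F$ and $F^c$. Starting in a split block $Q$, each of these two sets contains a sequence of cells with gaps at most $Cr$ that travels a distance $Lr/3$. Each therefore has at least $cL$ cells in $\hat Q$. By \eqref{eq:iso},
\begin{equation}\label{eq:split}
\pi_Q:=r^{1-m}\Per(F;\hat Q)\geq c_\eta L^{(m-1)/m}\qquad\text{for every split block }Q.
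\end{equation}

\paragraph{Discrepancy and perimeter}
Put $S_\ell=\sum_{Q\in\cQ_\ell}\mu_N(Q)\mu(F\cap Q)/\mu(Q)$. Then $S_2=\mu(F)$ and
\[
\mu_N(F)-\mu(F)=(\mu_N(F)-S_{\ell_1})+\sum_{\ell_1<\ell\leq2}(S_{\ell/2}-S_\ell).
\]
Decompose each difference over the sets $Q$ of its coarser partition. The contribution of $Q$ only changes sign if $F$ is replaced by $F^c$. We may therefore estimate it using $F_Q$, the one of $Q\cap F$ and $Q\setminus F$ with smaller $\mu$-mass.

In the first difference only split blocks contribute. By \eqref{eq:entropy} and \eqref{eq:iso}, each contributes at most
\[
C\big(r^m+\sqrt{r^m\mu(F_Q)}\big)\leq Cr^m\big(1+\pi_Q^{m/(2m-2)}\big).
\]
The exponent is less than one because $m\geq3$. By \eqref{eq:split}, this is at most $\vartheta_L\,r\Per(F;\hat Q)$, where $\vartheta_L\to0$ as $L\to\infty$ for fixed $\eta$.

For $Q\in\cQ_\ell$ with $\ell>\ell_1$, and for its children, the ratio of $\mu_N$ to $\mu$ is $1+O((r/\ell)^{m/2})$ by \eqref{eq:entropy}. Also $\mu(F_Q)\leq C\ell\Per(F;\hat Q)$ by \eqref{eq:iso}. Such a $Q$ thus contributes at most $C(r/\ell)^{m/2}\ell\Per(F;\hat Q)$. Summing over all sets and scales gives
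\[
|\mu_N(F)-\mu(F)|\leq C(\vartheta_L+L^{1-m/2})\,r\Per(F).
\]
Finally, the boundary of $F$ lies in the boundaries of the cells of $\Gamma F\setminus F$. Hence $r\Per(F)\leq C_\eta\,\mu(\Gamma F\setminus F)$. For $L$ large in terms of $\eta$, this contradicts \eqref{eq:violation}. \qed

\end{document}
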